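# Treewidth lower bounds for approximate conversion of sparse semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clique decomposition converts a sparse semidefinite constraint of order $n$ and treewidth $\tau$ into at most $n$ dense constraints of order at most $\tau+1$. We show that this is nearly optimal for every sparsity pattern, even if an inverse-polynomial error is allowed. Any reformulation with $M$ semidefinite blocks of order at most $k$, arbitrary auxiliary variables, and relative error at most $n^{-C}$ satisfies $k\log(2M)\geq \tau/\mathrm{polylog}\,\tau$, where $C$ is an absolute constant. For bounded-degree patterns and the same accuracy, the sum of the cubes of the block orders is at least the cost of an optimally ordered sparse Cholesky factorization, up to a factor $\mathrm{polylog}\,n$. We also construct patterns of polylogarithmic degree on which even a constant-factor approximation of the maximum cut relaxation requires $k\log(2M)\geq n/\mathrm{polylog}\,n$.

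## 1 Introduction

The cost of a proximal method for semidefinite programming depends on how the matrix cone is represented. In this paper we determine how much can be saved by changing the representation when the data are sparse.

Let $G=(V,E)$ be a graph with $n$ vertices and treewidth $\tau$. Let $\mathbf S^n_E$ be the space of symmetric matrices whose off-diagonal nonzeros lie in $E$, and let $\Pi_E$ be the projection on this space. A semidefinite program (SDP) with coefficients in $\mathbf S^n_E$ and its dual are linear optimization problems over the cones

$$K=\Pi_E(\mathbf S^n_+),\qquad K^*=\mathbf S^n_+\cap \mathbf S^n_E .$$

We write $K_G$, $K_G^*$ when the graph needs to be specified.

The conversion method [16] extends $G$ to a chordal graph and introduces one dense block for each maximal clique [2, 18]. A Euclidean proximal method then diagonalizes every block in each iteration. Jiang and Vandenberghe [19] avoid these eigenvalue decompositions by using the logarithmic barrier of $K$ as a Bregman kernel. Their proximal operator is evaluated by a scalar Newton iteration, each step of which costs about one sparse Cholesky factorization.

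Both approaches start from a chordal extension, and both are used to compute approximate solutions. This leaves open the possibility that some other approximate formulation has much smaller blocks, so that its eigenvalue decompositions are cheaper than the Cholesky factorization. We rule this out, up to logarithmic factors, at inverse-polynomial accuracy.

A convex set $Q\subseteq\mathbf S^n_E$ is an *$\epsilon$-approximation* of $K$ if

$$K\subseteq Q,\qquad X+\epsilon\,\mathbf{tr}(X)I\in K\quad\text{for all }X\in Q. \tag{1}$$

The definition for $K^*$ is the same. A *lift* of $Q$ is a representation

$$Q=\psi\big((\mathbf S^{k_1}_+\times\cdots\times\mathbf S^{k_M}_+)\cap\mathcal L\big),$$

where $\mathcal L$ is an affine subspace and $\psi$ is an affine map. We put $k=\max_b k_b$. The lift may depend on $G$ in any way, and its coefficients are unrestricted.

**Contributions** We prove three results. In their statements $c,C>0$ are absolute constants. Logarithms are to base two, and polylog denotes a quantity bounded by a fixed power of the logarithm.

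**Theorem 1.** *Let $\tau\geq2$ and $0\leq\epsilon\leq n^{-C}$. Every lift of an $\epsilon$-approximation of $K$ or $K^*$ satisfies*

$$k\log(2M)\geq \frac{c\,\tau}{(\log\tau)^C}. \tag{2}$$

Thus a formulation with polynomially many blocks has a block of order $\tau/\mathrm{polylog}\,n$. A linear or second-order cone formulation has size $2^{\tau/\mathrm{polylog}\,\tau}$. Both conclusions are tight up to polylogarithmic factors in $n$, the second in the exponent. An inverse-polynomial restriction on $\epsilon$ is necessary (Section 5.4).

On suitable sparse patterns the obstruction persists at very low accuracy.

**Theorem 2.** *For every sufficiently large power of two $N$ and every $\rho\in[1,N]$, there is a graph with $n\leq\rho^2N(\log N)^C$ vertices and maximum degree at most $\rho^2(\log N)^C$ with the following property. Suppose a convex set $Q\subseteq \mathbf S^n_E$ contains $\Pi_E(xx^T)$ for all $x\in\{\pm1\}^n$, and $X+\rho I\in K$ for all $X\in Q$. Then every lift of $Q$ satisfies $k\log(2M)\geq N/(\log N)^C$.*

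The maximum cut relaxation $\{X\in K\mid X_{ii}=1\}$ satisfies these two conditions with $\rho=0$, using one block of order $n$.

Finally, let $W(G)$ be the operation count of sparse Cholesky factorization. Precisely, it is the minimum over all orderings of the sum of the squared numbers of nonzeros in the columns of the symbolic factor.

**Theorem 3.** *Let $G$ have maximum degree $\Delta\geq1$, and let $0\leq\epsilon\leq n^{-C}$. Every lift of an $\epsilon$-approximation of $K$ or $K^*$, with any number of blocks, satisfies*

$$\sum_{b=1}^M k_b^3\geq\frac{c\,W(G)}{\Delta(\log n)^C}.$$

The left-hand side is the usual operation count for diagonalizing all the blocks. In this cost model, and for bounded-degree patterns, no such conversion makes the Euclidean projection substantially cheaper than a Newton step of the barrier proximal operator with an optimal ordering.

**Related work** Fawzi [14] and Averkov [5] showed that the dense positive semidefinite (PSD) cone has no exact lift with smaller blocks. Approximations with small blocks are nevertheless widely used [4]. For the dense cone, lower bounds are known for polyhedral approximations [7, 15], for constraints on principal submatrices [6], and for arbitrary small blocks [29]. The last paper, by Song and Parrilo, is the closest to ours.

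A dense cone of order $j$ has dimension $j(j+1)/2$. Embedding a dense cone in $K$ therefore cannot give a lower bound on the block order larger than $O(\sqrt{n+|E|})$. On a bounded-degree expander this is $O(\sqrt\tau)$. Theorem 1 requires a hard family that is itself sparse.

Aboulker et al. [1] used grid minors and planar crossing gadgets to bound the extension complexity of correlation polytopes. Their exponent is linear in $\tau$ on proper minor-closed classes and a small power of $\tau$ in general. We use their idea of a crossing gadget, with an embedding that loses only logarithmic factors. The embedding combines ideas from routing: well-linked clusters [12], random walks and the local lemma [9], and the use of separate random subgraphs for the rounds of a cut-matching game [26].

The passage from local distributions to lower bounds for arbitrary linear programs goes back to [10, 23]. Bounds with linear or nearly linear exponents have recently been obtained for matching and constraint satisfaction problems [22, 25, 31]. Lemma 1 below is a statement of this type. To our knowledge the strategy of its proof, rewriting a factor one coordinate at a time while controlling a weighted norm, belongs to this recent line of work, and we claim no priority for the lemma.

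**Outline** Section 2 derives lower bounds for lifts from locally consistent distributions. Section 3 constructs a sparse PSD matrix to which they apply and proves Theorem 2. Section 4 embeds its pattern in an arbitrary graph of sufficient treewidth. Theorems 1 and 3 are proved in Section 5.

## 2 Lifts and local distributions

### 2.1 Factorization

We use the factorization theorem of [17]. Given a lift of $Q$, every affine function $f$ that is nonnegative on $Q$ can be written as

$$f(X)=\gamma(f)+\sum_b\mathbf{tr}\big(A_b(f)B_b(X)\big),\qquad X\in Q, \tag{3}$$

with $\gamma(f)\geq0$ and $A_b(f),B_b(X)\in\mathbf S_+^{k_b}$. Indeed, take for $(B_b(X))_b$ a preimage of $X$, and apply conic duality in the smallest face of the product cone that contains its intersection with $\mathcal L$. Slater's condition holds in that face.

If $f$ vanishes at a point of $Q$, then $\gamma(f)=0$. A lift of an $\epsilon$-approximation of either $K$ or $K^*$ therefore gives

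$$y^TSy+\epsilon\,\mathbf{tr}(S)\|y\|^2=\sum_b\mathbf{tr}\big(A_b(S)B_b(y)\big),\qquad S\in K^*,\ y\in\mathbf R^n. \tag{4}$$

We also need a rescaling of the kind used in [8]. For any finite family $B(x)\in\mathbf S^k_+$, there is a matrix $\bar B$ in its convex hull such that

$$B(x)=\bar B^{1/2}\hat B(x)\bar B^{1/2},\qquad \hat B(x)\succeq0,\qquad \mathbf{tr}\,\hat B(x)\leq k. \tag{5}$$

To see this, restrict to the span of the ranges and maximize the determinant over the convex hull. The trace inequality is the optimality condition.

### 2.2 Local distributions

A *$t$-local distribution* on $\{\pm1\}^\nu$ is a family of probability distributions, one for each set of at most $t$ coordinates, with consistent marginals. It defines a linear functional $\tilde{\mathbf E}$ on functions of $z\in\{\pm1\}^\nu$. A multilinear monomial is assigned its local expectation if its degree is at most $t$, and zero otherwise.

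For $a\in\{0,\pm1\}^\nu$, let $|a|$ be the number of nonzeros and let $\phi_a(z)=\prod_i(1+a_iz_i)$. Then

$$\tilde{\mathbf E}\phi_a\geq0\ \text{ if }|a|\leq t,\qquad |\tilde{\mathbf E}\phi_a|\leq2^{|a|}\ \text{ for all }a. \tag{6}$$

Put $m=\lceil16e\nu/t\rceil$. Let $x\in\{\pm1\}^{\nu\times m}$ and $\pi\in\{1,\ldots,m\}^\nu$ be uniformly distributed. Define

$$x_\pi=(x_{1\pi_1},\ldots,x_{\nu\pi_\nu}),\qquad (P_\pi h)(z)=\mathbf E[h(x)\mid x_\pi=z].$$

**Lemma 1.** *For every function $h(x)\geq0$ and every $\omega>0$,*

$$\Pr_\pi\big[\tilde{\mathbf E}P_\pi h<-\omega\big]\leq 2^{-t}\omega^{-2}\,\mathbf Eh^2 .$$

*Proof.* We first show, by induction on $\nu$ with $m$ fixed, that there are coefficients $w_\pi(a)\geq0$ with

$$P_\pi h=\sum_a w_\pi(a)\phi_a,\qquad \mathbf E_\pi\sum_a m^{|a|}w_\pi(a)^2\leq\mathbf Eh^2. \tag{7}$$

This is trivial for $\nu=0$. Let $x'$ denote all rows of $x$ but the first. Put $h_0=\mathbf E[h\mid x']$ and $h_j=\mathbf E[hx_{1j}\mid x']$. Then $|h_j|\leq h_0$, and

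$$\mathbf E[h\mid x_{1j}=z_1,x']=(h_0-|h_j|)+(h_j)_+(1+z_1)+(h_j)_-(1-z_1).$$

For $\pi_1=j$, apply the induction hypothesis to the three nonnegative functions of $x'$ on the right. The expectation in (7) is then at most

$$\frac1m\sum_{j=1}^m\big(\mathbf Eh_0^2+m\,\mathbf Eh_j^2\big)=\mathbf Eh_0^2+\sum_{j=1}^m\mathbf Eh_j^2\leq\mathbf Eh^2,$$

by Bessel's inequality. This proves (7).

By (6), the negative part of $\tilde{\mathbf E}P_\pi h$ is at most $\sum_{|a|>t}2^{|a|}w_\pi(a)$. By the Cauchy–Schwarz inequality, its expected square is at most

$$\mathbf Eh^2\sum_{j>t}\binom\nu j\Big(\frac8m\Big)^j\leq\mathbf Eh^2\sum_{j>t}\Big(\frac{8e\nu}{jm}\Big)^j\leq2^{-t}\,\mathbf Eh^2.$$

Markov's inequality completes the proof. □

### 2.3 Semidefinite blocks

In the next statement $x$ is regarded as a vector, and $\|\cdot\|_1$ is the sum of the absolute values of the entries of a matrix.

**Lemma 2.** *Suppose $\tilde{\mathbf E}f\leq-3$ and $\|\Xi_\pi\|_1\leq2$ for all $\pi$. Suppose the function*

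$$F(\pi,x)=f(x_\pi)+x^T\Xi_\pi x$$

*is bounded by $\Phi\geq1$ and equals $\sum_{b=1}^M\mathbf{tr}(A_b(\pi)B_b(x))$, with PSD factors of order at most $k$. Then $t=O(k\log(2kM\Phi))$.*

*Proof.* Using (5), replace $B_b$ by $\hat B_b$ and $A_b$ by $\bar B_b^{1/2}A_b\bar B_b^{1/2}$. We then have $\mathbf{tr}\,B_b(x)\leq k$ and $\mathbf{tr}\,A_b(\pi)\leq\Phi$. Put $Y_b(\pi)=\tilde{\mathbf E}P_\pi B_b$ and $\omega=1/(10kM\Phi)$.

For each block choose an $\omega$-net of the unit sphere with at most $(3/\omega)^k$ points. For each point $v$, apply Lemma 1 to $v^TB_bv$ and to $k-v^TB_bv$. Both take values in $[0,k]$. If

$$2^t>2M(3/\omega)^kk^2\omega^{-2}, \tag{8}$$

there is a $\pi$ for which $-\omega\leq v^TY_b(\pi)v\leq k+\omega$ at all points of all the nets. It follows that $\|Y_b(\pi)\|\leq(k+\omega)/(1-2\omega)\leq4k$, and hence $Y_b(\pi)\succeq-9k\omega I$. Therefore

$$\tilde{\mathbf E}P_\pi F(\pi,\cdot)=\sum_b\mathbf{tr}(A_b(\pi)Y_b(\pi))\geq-9k\omega M\Phi>-1.$$

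On the other hand, $\tilde{\mathbf E}P_\pi$ maps every monomial into $[-1,1]$, so the left-hand side is at most $\tilde{\mathbf E}f+2\leq-1$. Hence (8) is false. □

We will apply the lemma with $t\geq N/\mathrm{polylog}\,N$ and $\Phi=N^{O(1)}$. Considering the cases $k\geq N$ and $k<N$ separately, it then gives

$$k\log(2M)\geq N/\mathrm{polylog}\,N. \tag{9}$$

## 3 A sparse matrix without local certificates

We now construct a sparse PSD matrix whose quadratic form is negative under a local distribution of nearly linear order.

### 3.1 Construction from the Hadamard transform

**Lemma 3.** *For every sufficiently large $N=2^L$ there are symmetric matrices $S_0$ and $X$ of order $(L+1)N$, an integer $t=\Omega(N/L^7)$, and a number $g=\Omega(N/L)$ with the following properties.*

1. *$S_0$ is PSD, with $O(1)$ nonzeros per row, each of magnitude $O(L)$.*
2. *All principal submatrices of $X$ of order $t$ are PSD, and $X_{ii}\leq2$.*
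3. *$\mathbf{tr}(S_0X)\leq-g$.*

*Proof.* The orthogonal Walsh–Hadamard matrix of order $N$ is a product $U_L\cdots U_1$ of orthogonal matrices with two nonzeros in each row and column. Let $U$ be its submatrix with columns in a set $\Omega$, and put $d=N/|\Omega|$. The rows $u_j$ of $U$ satisfy $\|u_j\|^2=1/d$ and $\sum_ju_ju_j^T=I$.

The restricted isometry theorem of Rudelson and Vershynin [28] states that a random $\Omega$ of size at least a constant times $sL^4$ satisfies, with probability at least one half, $d\|U^Ty\|^2\leq2\|y\|^2$ for all $s$-sparse $y$. We may therefore fix $\Omega$ with $2^{14}L\leq d\leq2^{16}L$, and $s=\Omega(N/L^5)$, such that

$$\sum_{j\in T}(u_j^Tv)^2\leq\frac2d\|v\|^2\qquad\text{for all }v\text{ and all }|T|\leq s. \tag{10}$$

Define $Jv=(y_0,\ldots,y_L)$, where $y_0$ is $v\in\mathbf R^\Omega$ padded with zeros and $y_i=U_iy_{i-1}$. The rows of $J$ have norm at most one, and $y_L=Uv$.

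Take independent random signs $\sigma_j$, and set

$$Z=\sum_j\sigma_ju_ju_j^T,\qquad \lambda=2\sqrt{L/d},\qquad\theta=8\lambda d=16\sqrt{Ld}.$$

Note that $2^{-7}\leq\lambda\leq2^{-6}$. We claim that with positive probability

$$\|Z\|\leq\lambda,\qquad|\mathbf{tr}\,Z|\leq10\sqrt N/d,\qquad\mathbf{tr}\,Z^2\geq N/(2d^2), \tag{11}$$

and

$$|v^TZv|\leq\|v\|^2/\theta\quad\text{whenever }v\text{ is a combination of }t\text{ rows of }J. \tag{12}$$

Since $\sum_j(u_ju_j^T)^2=I/d$, the tail bound for matrix Rademacher series [30] gives $\Pr[\|Z\|>\lambda]\leq2Ne^{-\lambda^2d/2}=o(1)$. The other inequalities in (11) hold with probability $0.99-o(1)$ by Chebyshev's inequality. Here we use that $\mathbf{tr}\,Z=\sum_j\sigma_j/d$, and that $\mathbf{tr}\,Z^2$ has mean $N/d^2$ and variance $2\sum_{i\neq j}(u_i^Tu_j)^4\leq2N/d^3$.

For (12), fix a unit vector $v$. The numbers $(u_j^Tv)^2$ sum to one. By (10), the $s$ largest sum to at most $2/d\leq1/(4\theta)$. Each of the others is at most $2/(ds)$, so their squares sum to at most $2/(ds)$. Hoeffding's inequality gives

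$$\Pr\Big[|v^TZv|>\frac1{2\theta}\Big]\leq2\exp\Big(-\frac{ds}{64\theta^2}\Big)=2\exp\Big(-\frac{s}{2^{14}L}\Big).$$

Take a $1/4$-net with at most $9^t$ points on the unit sphere of each of the at most $((L+1)N)^t$ subspaces in (12). If $t$ is a small constant times $s/L^2$, a union bound proves (12) with probability $1-o(1)$. We fix signs for which (11) and (12) hold.

Put $X=J(I+\theta Z)J^T$. Property 2 follows from (12). Define $S_0$ by

$$y^TS_0y=y_L^T\big(2\lambda I-\mathbf{diag}(\sigma)\big)y_L+\Gamma\Big(\sum_{j\notin\Omega}y_{0j}^2+\sum_{i=1}^L\|y_i-U_iy_{i-1}\|^2\Big),$$

where $\Gamma=(L+1)(4/\lambda+2)$. For arbitrary $y$, let $v$ be the restriction of $y_0$ to $\Omega$ and write $y_L=Uv+e$. The expression multiplying $\Gamma$ is at least $\|e\|^2/(L+1)$. The first term is at least

$$\lambda\|v\|^2-4\|v\|\|e\|-2\|e\|^2\geq-(4/\lambda+2)\|e\|^2.$$

Thus $S_0\succeq0$, and the rest of property 1 is clear from the definition.

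Finally, $J^TS_0J=2\lambda I-Z$. For large $N$, (11) gives

$$\mathbf{tr}(S_0X)=\frac{2\lambda N}d+(2\lambda\theta-1)\,\mathbf{tr}\,Z-\theta\,\mathbf{tr}\,Z^2\leq-\frac{\lambda N}d.\qquad\square$$

### 3.2 Rounding to signs

Fix $\rho\in[1,N]$. Put $R=\lceil100\|S_0\|_1/g\rceil=O(L^3)$ and $q=\lceil\rho\rceil R^4$. Replace each coordinate $i$ by $q$ signs $z_{i1},\ldots,z_{iq}$, so that there are $\nu=(L+1)Nq$ signs. Define the PSD matrix $S$ by

$$z^TSz=\hat y^TS_0\hat y,\qquad \hat y_i=\frac Rq\sum_{j=1}^qz_{ij}.$$

For any $t$ of the original coordinates, draw a centered Gaussian vector $y$ whose covariance is the corresponding submatrix of $X$. Given $y$, draw the signs independently, where the mean of $z_{ij}$ is $y_i/R$ clipped to $[-1,1]$. The marginals are consistent, so this defines a $t$-local distribution.

We have

$$\mathbf E(\hat y_i-y_i)^2\leq R^2/q+\mathbf Ey_i^4/R^2\leq13/R^2,$$

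and hence $|\mathbf E\hat y_i\hat y_j-X_{ij}|\leq24/R$. Also $\rho\,\mathbf{tr}\,S=\rho R^2\,\mathbf{tr}(S_0)/q\leq\|S_0\|_1/R$. For large $N$ it follows that

$$\tilde{\mathbf E}\,z^TSz+\rho\,\mathbf{tr}\,S\leq-g+25\|S_0\|_1/R\leq-3g/4\leq-3. \tag{13}$$

### 3.3 Maximum cut relaxation

Let $m$ be as in Section 2.2. Form the graph $H_{N,\rho}$ from the sparsity graph of $S$ by making $m$ copies of every vertex and joining all copies of adjacent vertices. It has at most $\rho^2N\,\mathrm{polylog}\,N$ vertices and maximum degree at most $\rho^2\,\mathrm{polylog}\,N$.

For each $\pi$, the identity $x^TS_\pi x=x_\pi^TSx_\pi$ for real $x$ defines a PSD matrix $S_\pi$ with this sparsity pattern.

*Proof of Theorem 2.* Take the graph $H_{N,\rho}$. The function $\mathbf{tr}(S_\pi X)+\rho\,\mathbf{tr}\,S$ is nonnegative on $Q$. Evaluate (3) at $X=\Pi_E(xx^T)$, and count the constant $\gamma$ as one additional block. By (13), Lemma 2 applies with $f(z)=z^TSz+\rho\,\mathbf{tr}\,S$ and $\Xi_\pi=0$. The result is (9). □

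## 4 Embedding in an arbitrary sparsity pattern

### 4.1 Crossing minors

A *fan* consists of a path $v_1v_2v_3v_4$ and a vertex $v_0$ adjacent to all four. To *reduce* the fan, delete $v_0$, identify $v_1$ with $v_3$, and identify $v_2$ with $v_4$. The operation reflects the equations

$$y_0=y_1+y_2=y_2+y_3=y_3+y_4. \tag{14}$$

Each equation $y_0=y_i+y_{i+1}$ is supported on a triangle, and together they imply $y_1=y_3$ and $y_2=y_4$.

We call $H$ a *crossing minor* of $G$ if it is obtained in three stages: take a minor, reduce some vertex-disjoint fan subgraphs, and take a minor again. The rest of this section proves the following statement.

**Proposition 4.** *There is a constant $C_0$ such that, if $G$ has sufficiently large treewidth $\tau$, every graph with at most $\tau/(\log\tau)^{C_0}$ vertices and edges is a crossing minor of $G$.*

Write $\partial A$ for the set of edges with exactly one end in $A$. We use the following known results.

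- **(G1)** A graph of treewidth $\tau$ has a minor with maximum degree three, $O(\tau^4)$ vertices, and treewidth at least $\tau/\mathrm{polylog}\,\tau$ [11a].
- **(G2)** A graph of treewidth $\tau$ has a set $T$ of $\Omega(\tau)$ *terminals* with
$$|\partial A|\geq\min\{|A\cap T|,|T\setminus A|\}\quad\text{for all }A. \tag{15}$$
For any nonnegative vertex weights, it also has a set of at most $\tau+1$ vertices whose removal leaves components of at most half the total weight [27].
- **(G3)** Treewidth at least a fixed polynomial in $w$ forces a $w\times w$ grid minor [11b].
- **(G4)** For even $j$, one can adaptively choose $O(\log^2j)$ bisections of a $j$-element set so that, whichever perfect matchings across them are returned, their union has edge expansion $\Omega(1)$ [21].
- **(G5)** A $j$-vertex graph with maximum degree $r$ and edge expansion at least $a\in(0,1)$ contains as a minor every graph with at most $(a/r)^{C'}j/(C'\log j)$ vertices and edges, for an absolute constant $C'$ [13].
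- **(G6)** A connected weighted graph on $j$ vertices has at most $j^{O(a)}$ cuts whose weight is within a factor $a\geq1$ of the minimum [20].

By (G1) and (G2), we may assume that $G$ has maximum degree three, $n=O(\tau^4)$ vertices, and a set $T$ satisfying (15) with $|T|\geq\tau/\mathrm{polylog}\,\tau$. Delete edges while (15) remains true, and keep the component that contains $T$. Every edge now lies in a cut for which (15) is an equality.

Call a vertex set *light* if it contains at most half of $T$. A light set satisfies $|A\cap T|\leq|\partial A|$. A *row* or *column* of a grid minor means the union of the corresponding branch sets.

**Lemma 5.** *If $A$ contains a row of a $w\times w$ grid minor, $w\geq2$, then $|\partial A|+|A\cap T|\geq w/2$.*

*Proof.* Denote the left-hand side by $d(A)$, and take an inclusion-minimal counterexample. Choose an edge inside $A$ and a cut $\partial Z$ through this edge for which (15) is tight. By (15),

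$$|\partial(A\cup Z)|\geq|\partial Z|-|T\cap(A\setminus Z)|.$$

Submodularity of the cut function gives $d(A\cap Z)\leq d(A)$. In the same way, $d(A\setminus Z)\leq d(A)$.

These two sets together have fewer than $w$ boundary edges, including all of $\partial A$. Some row and some column contain none of these edges. The column meets $A$ and so lies in $A$. The row meets the column and so lies in $A\cap Z$ or in $A\setminus Z$. Both are proper subsets of $A$, a contradiction. □

### 4.2 Clusters and groups

Put $\ell=\lceil\log(3n)\rceil$ and $\alpha=1/(3\ell)$. For a sufficiently large integer constant $C_1$, define in order

$$L=C_1\ell^3,\quad r=C_1\ell^2,\quad\eta=\frac1{200r\ell},\quad\Lambda=\frac{2^{15}C_1\ell rL^3}{\eta},\quad b=4\Lambda,\quad w=100b^3\ell.$$

By (G3), choose an integer $D>9b\ell$, polynomial in $\ell$, such that treewidth $\alpha D/6-1$ forces a $w\times w$ grid minor. Finally put $B=\Lambda D$. All these parameters and their reciprocals are polylogarithmic in $\tau$, so we may assume $|T|\geq2B$.

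For $A\subseteq C$, put $\beta(A)=|\partial A\cap\partial C|$. Call $C$ *linked* if, for every $A\subseteq C$, at least $\alpha\min\{\beta(A),\beta(C\setminus A)\}$ edges join $A$ to $C\setminus A$.

Every vertex set $A$ can be partitioned into linked sets whose boundary sizes are each at most $|\partial A|$ and sum to at most $2|\partial A|$. To see this, repeatedly split a set along a cut that violates the definition. A split replaces a boundary size $x+y$, where $x\leq y$, by $x+e$ and $y+e$, where $e<\alpha x$. With $\gamma=1/\ell$,

$$(x+y)^{1+\gamma}-(y+e)^{1+\gamma}\geq(1+\gamma)(x+e)^\gamma(x-e)\geq(x+e)^{1+\gamma}.$$

Hence the final boundary sizes sum to at most $|\partial A|^{1+\gamma}\leq2|\partial A|$.

Among all partitions of $V$ into light linked sets $C$ with $|\partial C|\leq B$, choose one that minimizes $\sum_C|\partial C|$. The partition into singletons shows that one exists. Its parts, called *clusters*, are connected.

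For a union $A$ of clusters, put $\mathrm{vol}\,A=\sum_{C\subseteq A}|\partial C|$. Minimality and the preceding decomposition give

$$|\partial A|\geq\min\{B,\mathrm{vol}(A)/2\}\quad\text{for every light union }A\text{ of clusters}. \tag{16}$$

A union of volume at most $B$ has at most $B$ terminals, and is therefore light.

Next we split each cluster into connected *groups*. A connected set with $\beta\geq3D+3$ can be split along an edge of a spanning tree into two sets with $\beta\geq D$. Otherwise, orienting every tree edge away from a side of weight less than $D$ and considering a sink would give total weight less than $3D+3$.

Repeating this, we obtain groups with $\beta\leq6D$. If a cluster has more than one group, all its groups have $\beta\geq D$. In particular, a cluster has at most $\Lambda$ groups.

Let $\hat G$ be the graph on the groups in which two groups are adjacent if they lie in the same cluster or are joined by an edge of $G$.

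### 4.3 Crossings inside a cluster

**Lemma 6.** *Every minor $H$ of $\hat G$ with maximum degree three is a crossing minor of $G$.*

*Proof.* Choose a subdivision of $H$ in $\hat G$. Represent each of its edges between different clusters by an edge of $G$. Clusters with one group are simply contracted.

In any other cluster $C$, let $Y$ consist of the ends in $C$ of the chosen edges, together with one vertex from each group. Then $|Y|\leq b$. It suffices to turn $G[C]$, by the three stages, into a clique with one vertex for each group, with the vertices of $Y$ merged according to their groups.

*A grid in the cluster.* If every component of $C\setminus S$ has weight at most $\beta(C)/2$, linkedness gives $3|S|\geq\alpha(\beta(C)-3|S|)$. Thus $|S|\geq\alpha D/6$. By (G2) and the choice of $D$, the graph $G[C]$ has a $w\times w$ grid minor.

For $S\subseteq C$ with $|S|\leq b$, let $C_S$ be the component of $C\setminus S$ that contains all rows and columns missed by $S$. It is light, so Lemma 5 gives $|\partial C_S|\geq w/4$. At most $3b$ edges join it to the rest of $C$. Hence $\beta(C_S)\geq w/4-3b>3b/\alpha$, and linkedness implies $\beta(C\setminus C_S)\leq3b/\alpha<D$. Therefore every group meets $C_S$.

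Choose $S$ of minimum size such that $Y\cap C_S=\emptyset$. The set $Y$ is a candidate, so $|S|\leq b$. Each $y\in Y$ is joined to $S$ by a path in its own group that avoids $C_S$. It is therefore enough to turn $G'=G[C_S\cup S]$ into a clique on $S$. Afterwards we contract these paths and the clique edges within each group.

*Linking $S$ to an intact part of the grid.* The rows and columns missed by $S$ give a grid minor of order $w-b$ in $C_S$. In it choose $b^2+1$ disjoint *bands*, each of $2b$ consecutive rows. For each $j\leq b$, let $Z_j$ contain one vertex in column $j$ from each band.

There are $|S|$ disjoint paths from $S$ to $Z_j$ in $G'$. Otherwise, by Menger's theorem, a smaller set $S'$ separates them in $G'$. Some band misses $S'$, and so lies in $C_{S'}$. Every path in $C$ from this band to $Y$ has an initial segment in $G'$ that ends in $S$. Hence $Y\cap C_{S'}=\emptyset$, contrary to the choice of $S$.

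Fix a spanning tree in each band, and choose the paths to $Z_j$ with as few edges outside these trees as possible. If they meet a band, one of them ends at its vertex of $Z_j$. Otherwise we could take the visited vertex nearest to that vertex in the tree, and redirect its path along the tree, saving an edge. Thus the paths to $Z_j$ meet at most $b$ bands, and some band is missed by all $b$ path systems.

Call the part of this band beyond column $b$ the *core*. Call its $b$ odd-numbered rows *lanes*. For each lane choose an entrance vertex in column $b$ that is adjacent to the next branch set of the lane.

A set of fewer than $|S|$ vertices misses the initial part of some lane, some column $j\leq b$, and one of the paths to $Z_j$. Their union connects $S$ to an entrance outside the core. By Menger's theorem, $S$ is joined to distinct entrances by disjoint paths that avoid the core.

*Interchanging lanes.* A $3\times3$ grid has a fan minor with $v_1,v_2,v_3,v_4$ at the upper left, lower left, lower right, and upper right corners. It is obtained by contracting the midpoint of each side into a different corner. Reducing this fan interchanges two neighboring lanes and leaves an edge between them.

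The core has room for $\binom b2$ such interchanges in disjoint ranges of columns. Choose them so that every pair is interchanged once. Reducing the fans and contracting the resulting paths gives the required clique. □

### 4.4 Routing between clusters

**Lemma 7.** *$\hat G$ contains as a minor every graph with at most $|T|/\mathrm{polylog}\,\tau$ vertices and edges.*

*Proof.* We find an expander as a minor of $\hat G$ and apply (G5).

*Hubs.* Call a union $X$ of clusters *expanding* if every split of it into unions $A,A'$ of clusters cuts at least $\min\{\mathrm{vol}\,A,\mathrm{vol}\,A'\}/(8\ell)$ edges. Choose a maximal family of disjoint expanding sets of volume at least $B$, called *hubs*.

Let $A$ be a union of clusters outside the hubs. Split it repeatedly until all parts are expanding. Each cluster is on the side of smaller volume at most $\ell$ times, so at most $\mathrm{vol}(A)/8$ edges are cut. All parts have volume less than $B$, by maximality. Applying (16) to each part gives

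$$|\partial A|\geq\mathrm{vol}(A)/4. \tag{17}$$

In particular, there is at least one hub.

Consider the walk on clusters that stays in place with probability $1/2$ and otherwise crosses a uniformly chosen boundary edge. By (17) and Cheeger's inequality, it reaches a hub within $L$ steps with probability at least $1/2$, from any start.

Inside a hub we use the same walk, but ignore attempts to leave the hub. Its stationary distribution is proportional to $|\partial C|$ and its spectral gap is $\Omega(\ell^{-2})$. After $L$ steps, every cluster of the hub therefore has at least half its stationary probability.

*Wires and legs.* For each edge $e$ between clusters, run independent walks from its two clusters until they reach a hub, conditioned on doing so within $L$ steps. The two walks and $e$ form a random *wire* $P_e$. Its two ends are called *ports*. Each port is located in the hub group incident with the last edge at that end.

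A *leg* is an $L$-step walk inside a hub, started at the cluster of a port. A wire or leg *uses* the groups at both ends of its edges, and a leg also uses the group of its port. The groups used form a connected set in $\hat G$.

For a wire $P$ and a group $g$, put

$$s_P(g)=\mathbf 1[P\text{ uses }g]+\sum_{\text{ports of }P}\Pr[\text{a leg from the port uses }g],$$

and define $\langle P,P'\rangle=\sum_gs_P(g)s_{P'}(g)$. Clearly $\sum_gs_P(g)\leq12L$.

Over all $e$, exactly $|\partial C|$ walks start at each cluster $C$, and this measure is stationary. Conditioning at most doubles probabilities. Thus the walks cross each edge in each direction at most $L$ times in expectation. Each edge consequently belongs to at most $1+2L$ wires and gives at most $1+L$ ports at either end, in expectation. By stationarity again, legs from all ports cross it at most $L(1+L)$ times in expectation.

Since a group has at most $6D$ boundary edges, $\sum_e\mathbf Es_{P_e}(g)\leq42DL^2$. Hence

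$$\sum_e\mathbf E\langle P,P_e\rangle\leq2^9DL^3\quad\text{for every wire }P. \tag{18}$$

*Sampling.* Put $p=\eta/(2^{13}rDL^3)$. Independently, give each edge between clusters each of the colors $1,\ldots,r$ with probability $p$, color $0$ with probability $p/128$, and otherwise no color. Draw a wire for each colored edge.

Two wires *clash* if $\langle P,P'\rangle\geq\eta$. Order the edges, and *keep* a wire if it clashes with no earlier drawn wire.

By (18), any fixed wire has expected total inner product at most $\eta/8$ with the drawn wires. It therefore clashes with at most $1/8$ of them in expectation. We will use the Chernoff bound $\Pr[Z\geq a]\leq\exp((\mathrm e-1)\mathbf EZ-a)$ for sums of independent variables in $[0,1]$. Applied to the inner products smaller than $\eta$, it shows that with probability $1-o(1)$,

$$\sum_{P'\text{ kept},\ P'\neq P}\langle P,P'\rangle\leq2\ell\eta\quad\text{for every kept wire }P. \tag{19}$$

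Let $\mathcal F$ be any family of possible outcomes (edge, color, wire), and let $\mu$ be the expected number of them drawn. We claim that

$$\Pr[\text{at most }\mu/8\text{ members of }\mathcal F\text{ are kept}]\leq2\mathrm e^{-\mu/6}. \tag{20}$$

For each drawn wire, add up the probabilities of the members of $\mathcal F$ that clash with it, and let $Z$ be the total. This is a sum of independent terms in $[0,1/8]$. By symmetry of clashes its mean is at most $\mu/8$, so $\Pr[Z>\mu/2]\leq\mathrm e^{-\mu/4}$.

Let $q_e$ be the conditional probability, given the earlier edges, that $e$ contributes a kept member of $\mathcal F$. Then $\sum_eq_e\geq\mu-Z$. If $A$ is the number of kept members, successive conditioning gives

$$\mathbf E\exp\Big(-A+(1-\mathrm e^{-1})\sum_eq_e\Big)\leq1.$$

Hence the event that $A\leq\mu/8$ and $Z\leq\mu/2$ has probability at most $\mathrm e^{-\mu/6}$. This proves (20).

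*Cuts between hubs.* For a nonempty proper subfamily $\mathcal S$ of the hubs, let $\kappa(\mathcal S)$ be the sum over $e$ of the probability that $P_e$ has exactly one port in $\mathcal S$. This is the cut function of a weighted graph on the hubs.

Let $h(C)$ be the probability that the conditioned walk from $C$ ends in $\mathcal S$. Let $R$ be the union of the clusters with $h(C)>1/2$. An edge between $C$ and $C'$ contributes

$$h(C)(1-h(C'))+h(C')(1-h(C))$$

to $\kappa=\kappa(\mathcal S)$. This is at least $\min\{h(C),1-h(C)\}$, and at least $1/2$ if the edge is in $\partial R$. Consequently,

$$|\partial R|\leq2\kappa,\qquad\sum_C|\partial C|\min\{h(C),1-h(C)\}\leq2\kappa. \tag{21}$$

Both $R$ and its complement contain a hub, and one of them is light. So (16) gives $\kappa\geq B/4$, and hence $p\kappa\geq C_1\ell$.

Since $|C\cap T|\leq|\partial C|$, we can assign distinct edges to at least half of the terminals, each edge leaving the cluster of its terminal. If such an edge has a kept wire of color $0$, call the port reached from the terminal's cluster a *token*. By (20), there are at least $p|T|/2048$ tokens with probability $1-o(1)$.

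If $R$ is light, (21) shows that the sum of $h$ over the terminals is at most $|\partial R|+2\kappa\leq4\kappa$. The expected number of tokens in $\mathcal S$, even before discarding wires, is then at most $p\kappa/32$. If the complement of $R$ is light, the same holds for the complement of $\mathcal S$. Thus one side has at most $p\kappa/8$ tokens, except with probability $\mathrm e^{-p\kappa/16}$.

By (20), each positive color has more than $p\kappa/8$ kept wires across the cut, except with probability $2\mathrm e^{-p\kappa/6}$. Since $p\kappa\geq C_1\ell$, (G6) permits a union bound over all cuts and colors. We fix an outcome in which all these events and (19) hold. If necessary, discard one token to make their number even.

*The expander.* Apply (G4) to the tokens. In round $i$, regard one half as sources and the other half as sinks. Use the multigraph on the hubs formed by the kept wires of color $i$ that join distinct hubs.

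The imbalance across a cut is at most the number of tokens on either side, and so at most the capacity of the cut. The integral max-flow theorem gives edge-disjoint paths that match the two halves. After at most $r$ rounds, the matchings form an expander.

Along each path, pair the consecutive ports that lie in the same hub, including the tokens at its ends. Call these pairs *junctions*. A port belongs to at most $r$ junctions. Different ports used in the same hub belong to different wires.

Independently for each junction, choose a cluster from the stationary distribution of its hub. From each of the two ports draw a leg conditioned to end there. The law of each leg is at most twice its unconditioned law.

For distinct junctions $j,j'$, let $\mathcal E_{jj'}$ be the event that a leg of $j$ and a leg of $j'$ start at different ports and use a common group. Let $\mathcal E_{jj}$ be the event that one leg of $j$ uses the starting group of the other. By (19),

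$$\sum_{j'}\Pr[\mathcal E_{jj'}]\leq2(4r+2)\cdot2\ell\eta\leq1/8.$$

Each event thus has probability at most $1/8$, and the events sharing a junction with it have total probability at most $1/4$. Under these conditions, the asymmetric local lemma [24] gives an outcome in which none occurs.

If the two legs of a junction meet, stop the first just before its first common group. It remains nonempty. If they do not meet, they end in the same cluster. In both cases they are now disjoint and adjacent in $\hat G$.

The unions of the legs at the different ports are connected and pairwise disjoint. The parts of kept wires outside the hubs are also pairwise disjoint, because $\eta<1$. Contracting along the paths therefore exhibits the expander as a minor of $\hat G$.

It has at least $|T|/\mathrm{polylog}\,\tau$ vertices and maximum degree at most $r$. After parallel edges are removed, its expansion is $\Omega(1/r)$. Now (G5) applies. □

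Every graph is a minor of a graph of maximum degree three whose size is larger by at most a constant factor. Lemmas 6 and 7 therefore prove Proposition 4.

## 5 Complexity of approximate conversion

We return to the original graph $G$ with $n$ vertices.

### 5.1 Transfer of quadratic forms

**Lemma 8.** *If $H$ is a crossing minor of $G$, there is a matrix $J$ with $\|J\|\leq n^{O(1)}$ and the following property. For every $S\in K_H^*$ with entries of magnitude at most $n$, there is $S'\in K_G^*$ with*

$$\mathbf{tr}\,S'\leq n^{O(1)},\qquad\|J^TS'J-S\|_1\leq1/2.$$

*Proof.* First consider a single stage. We define a map $J$ and a matrix $R\in K_G^*$.

For a minor, $J$ copies each coordinate to its branch set and is zero on deleted vertices. The form $y^TRy$ is the sum of $(y_u-y_v)^2$ over spanning trees of the branch sets, plus $y_u^2$ for each deleted vertex.

For a reduction of disjoint fans, $J$ copies the identified coordinates and fills in $y_0$ by (14). The form $y^TRy$ is the sum over the fans of $\sum_{i=1}^3(y_0-y_i-y_{i+1})^2$.

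In both cases let $P$ select one copy of each coordinate. Then

$$PJ=I,\qquad RJ=0,\qquad\|y-JPy\|^2\leq n^{O(1)}y^TRy.$$

Placing every entry of $S$ on a corresponding vertex or edge of $G$ gives a matrix $\tilde S$ with $J^T\tilde SJ=S$. For $\delta>0$, put

$$S'=\tilde S+\delta P^TP+\Gamma R.$$

Write $y=Jx+e$, where $x=Py$. Since $S\succeq0$,

$$y^TS'y\geq\delta\|x\|^2-2\|\tilde S\|\|J\|\|x\|\|e\|-\|\tilde S\|\|e\|^2+\Gamma n^{-O(1)}\|e\|^2.$$

This is nonnegative for some $\Gamma=n^{O(1)}(\|\tilde S\|^2/\delta+\|\tilde S\|)$. Moreover $J^TS'J=S+\delta I$.

Compose the three stages. The total error is at most $\delta n^{O(1)}$, so a sufficiently small fixed negative power of $n$ can be taken for $\delta$. □

### 5.2 Order and number of blocks

*Proof of Theorem 1.* By adjusting $c$, we may assume that $\tau$ is large. By Proposition 4, the graph $H_{N,1}$ is a crossing minor of $G$ for some $N\geq\tau/\mathrm{polylog}\,\tau$.

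Apply Lemma 8 to the matrices $S_\pi$ of Section 3.3, and substitute $S'_\pi$ and $y=Jx$ in (4). This gives a factorization of

$$F(\pi,x)=x_\pi^TSx_\pi+x^T\Xi_\pi x,\qquad \Xi_\pi=J^TS'_\pi J-S_\pi+\epsilon\,\mathbf{tr}(S'_\pi)J^TJ. \tag{22}$$

If $C$ is large enough, then $\|\Xi_\pi\|_1\leq1$, and $F\leq N^{O(1)}$. By (13), Lemma 2 applies, and (9) gives (2). □

The same bound holds for factorizations of $F(\pi,x)+e(\pi)$ whenever $|e(\pi)|\leq1$. Indeed, $x$ is a sign vector, so $e(\pi)$ can be added to a diagonal entry of $\Xi_\pi$. We use this remark next.

### 5.3 Comparison with Cholesky factorization

*Proof of Theorem 3.* Since $W(G)\leq n^3$, we may assume $\sum_bk_b^3\leq n^3$. We first show that any vertex-disjoint subgraphs $G_1,\ldots,G_q$, with treewidths $\tau_j$, satisfy

$$\sum_j(\tau_j+1)^3\leq\mathrm{polylog}(n)\sum_bk_b^3. \tag{23}$$

Counting dimensions gives $\sum_bk_b^3\geq n$. Subgraphs whose treewidth is below a fixed power of $\log n$ may therefore be discarded.

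For each remaining subgraph, take the matrices $S'_\pi$ and vectors $Jx$ of Section 5.2, extended by zeros. If the matrix and the vector come from different subgraphs, the left-hand side of (4) is at most $\xi^2$, where $\xi=\sqrt\epsilon\,n^{O(1)}$.

Fix a block $b$. Apply (5) to both families of factors of each subgraph, obtaining matrices $\bar A_j$ and $\bar B_j$. The block matrix with entries

$$T_{ij}=\bar A_i^{1/2}\bar B_j^{1/2}$$

has rank at most $k_b$. Since $\|T_{ij}\|_F^2=\mathbf{tr}(\bar A_i\bar B_j)$, its diagonal blocks have norm $n^{O(1)}$, and its off-diagonal part has norm at most $n\xi$.

Let $T'_j$ be obtained from $T_{jj}$ by discarding the singular values that are at most $n\xi$, and let $r_{bj}$ be its rank. Weyl's inequality gives

$$\sum_jr_{bj}\leq k_b. \tag{24}$$

For subgraph $j$, the contribution of block $b$ to (22) is $\mathbf{tr}(\hat A(\pi)T_{jj}\hat B(x)T_{jj}^T)$. Replacing $T_{jj}$ by $T'_j$, and using a rank factorization of $T'_j$, gives an inner product of PSD matrices of order $r_{bj}$.

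The error is linear in the entries of $\hat B(x)$, which are bounded by $n$. Summed over the blocks, it has the form $\sum_le_l(\pi)h_l(x)$, with at most $n^3$ terms and

$$|h_l(x)|\leq1,\qquad e(\pi):=\sum_l|e_l(\pi)|\leq\xi n^{O(1)}\leq1,$$

provided $C$ is large enough. Now

$$e_lh_l+|e_l|=(e_l)_+(1+h_l)+(e_l)_-(1-h_l).$$

Thus $F(\pi,x)+e(\pi)$ has a factorization with blocks of orders $r_{bj}$ and at most $2n^3$ additional scalar blocks. By the remark in Section 5.2, and since $\tau_j$ exceeds a sufficiently large power of $\log n$, we have $\max_br_{bj}\geq\tau_j/\mathrm{polylog}\,n$. Together with (24), this proves (23).

It remains to bound $W(G)$ by nested dissection, as in [3]. In each connected set $U$, starting with the components of $G$, choose a nonempty separator $S_U$ of size at most $\mathrm{tw}(G[U])+1$ that leaves components of size at most $|U|/2$. Recurse on these components, and eliminate $S_U$ after them. There are at most $\ell=1+\log n$ levels.

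For an ancestor $A$ of $U$, let $n_{UA}$ be the number of vertices of $S_A$ adjacent to $U$. A column indexed by $S_U$ has at most $|S_U|+\sum_An_{UA}$ nonzeros. Each vertex of $S_A$ is adjacent to at most $\Delta$ sets on any level, so $\sum_Un_{UA}^3\leq\ell\Delta|S_A|^3$. Therefore

$$W(G)\leq\sum_U\Big(|S_U|+\sum_An_{UA}\Big)^3\leq\ell^2(1+\ell\Delta)\sum_U|S_U|^3.$$

The sets on each level are disjoint. Applying (23) to each level proves the theorem. □

### 5.4 Sharpness

Clique decomposition gives an exact lift with $k=\tau+1$ and $M\leq n$.

At the other extreme, let $0<\epsilon\leq1/n$, and replace each clique constraint $X_{\gamma\gamma}\succeq0$ by the inequalities $v^TX_{\gamma\gamma}v\geq0$. Here $v$ ranges over the coordinate vectors and a net of the unit sphere whose radius is a small constant times $\epsilon$. This gives an $\epsilon$-approximation of $K$ with $k=1$ and $\log M=O(\tau\log(n/\epsilon))$. Thus (2) is tight at both extremes, up to polylogarithmic factors in $n$, when $\epsilon=n^{-C}$.

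To see that the accuracy must be inverse-polynomial, let $G$ be a square grid. Require only that the restriction of $X$ to every $j\times j$ subgrid be PSD-completable. This needs polynomially many blocks of order $j+1$.

Averaging over the translates of a partition into such subgrids shows that $X$, with its off-diagonal entries multiplied by $1-1/j$, belongs to $K$. Hence (1) holds with $\epsilon=1/(j-1)$. Blocks of order $O(1/\epsilon)$ therefore suffice, although $\tau=\sqrt n$.

## 6 Conclusions

At inverse-polynomial accuracy, treewidth determines the block order needed to represent a sparse matrix cone with polynomially many blocks, up to polylogarithmic factors. For bounded-degree patterns, the sparse Cholesky operation count is also a lower bound, up to such factors, on the cubic cost of diagonalizing the blocks of any representation of that accuracy.

These results concern representations of the cone. They are not running-time bounds for arbitrary algorithms, or for reformulations tailored to one objective function. We have not optimized the powers of the logarithms. We also leave open whether the product $k\log(2M)$ in (2) can be replaced by the sum $k+\log M$.
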